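\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\hX}{\hat X}
\newcommand{\hZ}{\hat Z}
\newcommand{\sched}{\textsf{PC-Scheduling}}

\begin{document}

\title{Distributed Wireless Scheduling with Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how wireless links can choose their own time slots and transmission powers in the physical (SINR) model, with a fixed threshold, synchronous slots and no power limit. The best previous distributed algorithms for arbitrary links use oblivious power, which is known to cost a factor of $\Omega(\log\log\Delta)$, where $\Delta$ is the ratio of the extreme link lengths.

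We give a deterministic protocol that loses only a constant factor and has polylogarithmic set-up time. It applies to $n$ links whose nodes have $b$-bit integer coordinates in a Euclidean space of fixed dimension smaller than the path-loss exponent. Each sender knows its own position and those of its receivers, and all communication uses the SINR channel. After $\mathrm{poly}(b+\log n)$ slots, however congested the network is, every link has a slot and a power in a feasible schedule of length $O(\OPT)$. Here $\OPT$ is the optimum with arbitrary power control. The result also holds for bidirectional links.

A second protocol needs neither positions nor messages, and works for unidirectional links in any fading metric. Each link must be able to measure interference at both of its ends. With high probability, the links learn in $O(\OPT\log n\log 2\Delta)$ slots a periodic schedule that gives each of them a constant fraction of the best common rate.
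\end{abstract}

\section{Introduction}

We want to know how much of the capacity of a wireless network its nodes can reach on their own. A central planner can arrange transmissions so that they disturb each other little, and can tune each power to all the others. The nodes have no such overview, and the channel on which they would have to coordinate is the one they are competing for.

We work in the physical model. Signals decay polynomially with distance, interference adds up, and a transmission succeeds when its signal-to-interference-plus-noise ratio (SINR) reaches a threshold. In the {\sched} problem, $n$ sender--receiver pairs, called links, are to be given powers and divided into as few time slots as possible so that all transmissions succeed. We write $\OPT$ for the minimum number of slots, and $\Delta$ for the largest ratio between two link lengths.

The usual way to decentralize power control is to make it \emph{oblivious}, so that the power of a link is a function of its length. Halld\'orsson \cite{H} obtained an $O(\log n\cdot\log\log\Delta)$-approximation in this way, and showed that every well-behaved oblivious function loses a factor of $\Omega(\log\log\Delta)$. He closed by asking for non-oblivious power strategies with a distributed implementation. That question is our subject.

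It is tied to another question of \cite{H}, namely how much is lost when interference is represented by a graph. A sparse graph would reduce scheduling to greedy coloring, which needs little coordination. However, graphs in which an edge depends only on the two links concerned must lose a factor of $\Omega(\log^*\Delta)$ \cite{HT}. Our nodes will instead negotiate a graph that suits the instance.

\subsection{Our Contributions}

Throughout, the path-loss exponent $\alpha$ and the SINR threshold are constants, power is unlimited, and the nodes start together and share a clock.

Our main result (Theorem~\ref{thm:main}) is a deterministic distributed constant-factor approximation for {\sched}. Nodes have $b$-bit coordinates in $\mathbb R^m$, where $\alpha>m$ and $n\le2^b$. A sender knows where it and its receivers are, but nothing about other links. Using $O(b)$-bit messages on the SINR channel, the senders find slots and powers for a schedule of length $O(\OPT)$ in $b^{O(1)}$ slots. This time does not depend on $\OPT$, so starting from scratch all packets are delivered within
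\[
O(\OPT)+b^{O(1)}
\]
slots. The same schedule length and set-up time hold in the bidirectional model. For requests that arrive over time, we obtain a constant fraction of the optimal throughput, with delay polynomial in $b$ and linear in the burstiness (Corollary~\ref{cor:dynamic}).

Our second result (Theorem~\ref{thm:measure}) dispenses with positions, identifiers and messages. As is customary in power control, a link is treated as one agent that can measure interference; we let it do so at both ends. For unidirectional links in any fading metric, a simple randomized rule finds a periodic schedule whose rate is within a constant factor of the best possible. Its set-up time is $O(\OPT\log n\log2\Delta)$.

Both protocols rest on \emph{conflict lists}. Each region of space, at each scale, names $O(\OPT)$ links that its own links must avoid, and all remaining interference is absorbed by power control. We show that good lists exist, and that they are found in $O(\log n)$ rounds in which overloaded links double a price. To make the time independent of $\OPT$, we blur the endpoints of the links until only $b^{O(1)}$ kinds of link matter to any region. As a by-product, the lists give a sequential constant-factor approximation in all fading metrics (Theorem~\ref{thm:graph}).

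\subsection{Related Work}

Worst-case scheduling in the SINR model goes back to Moscibroda and Wattenhofer \cite{MW}. Kesselheim \cite{K11,K12} approximated the largest single slot within a constant factor, which gives a ratio of $O(\log n)$ for {\sched}. Halld\'orsson and Tonoyan \cite{HT} achieved $O(\log^*\Delta)$ in fading metrics. For the bidirectional problem of Fangh\"anel et al.\ \cite{FKRV}, the ratio $O(\log n)$ is due to \cite{H,HM}. These are the best published ratios that we know of, and all of them are centralized.

For fixed powers, Kesselheim and V\"ocking \cite{KV} gave a random-access algorithm. Halld\'orsson and Mitra \cite{HMdist} showed that it is $O(\log n)$-approximate. They also showed that identical senders that receive only acknowledgments need $\Omega(\log n)$ slots on some two-slot instances. Against the optimum with power control, the ratio of this algorithm is $O(\log n\cdot\log\log\Delta)$ \cite{HHMW}. It assumes less about the nodes than either of our protocols. An $O(\log\log\Delta)$-approximation with oblivious power appears in \cite{HTlocal}, with a sketch of a distributed version. For linear power, and measured against the linear-power optimum, Fangh\"anel, Kesselheim and V\"ocking \cite{FKV} obtained a constant factor with an additive $O(\log^2n)$ term, and Kesselheim \cite{Kdyn} derived a constant-competitive dynamic protocol.

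Non-oblivious powers are computed distributedly in \cite{HMconn} for connectivity, where the algorithm may choose its links. Our first model is essentially theirs, with the addition that a request specifies the position of its destination. The iteration of Foschini and Miljanic \cite{FM} finds powers from measurements when all links fit in one slot. Chaporkar and Proutiere \cite{CP} combine measurements with scheduling to reach optimal rates; we know of no polynomial bound on the convergence time of their method.

Several of our tools are borrowed. The power rule in Lemma~\ref{lem:power} and the idea of its proof are Kesselheim's \cite{K11,K12}; we adapt them to inexact positions and bidirectional links. Lemma~\ref{lem:sparse} is a cumulative form of the $q$-independence lemma of \cite{H}, followed by Lov\'asz's partitioning argument \cite{L}. Price doubling is an instance of multiplicative weights \cite{AHK}, and interference prices were used for power control in \cite{HBH}. We reuse grid cells periodically as in \cite{GOW}, and add up distant interference in the manner of Barnes and Hut \cite{BH}.

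\section{Notation and Preliminaries}

The input is a collection $L$ of $n$ links in a metric space with distance $d$. Link $v$ has sender $s_v$, receiver $r_v$ and length $\ell_v=d(s_v,r_v)>0$. Links may share nodes, and larger demands are expressed by repeating a link. The distance between two sets is the infimum of the distances between their points. Division by zero gives $\infty$, and $\lg$ is the binary logarithm.

To treat two models at once, we give each link a transmitting set $X_v$ and a receiving set $Z_v$. In the \emph{unidirectional} model, $X_v=\{s_v\}$ and $Z_v=\{r_v\}$. In the \emph{bidirectional} model, $X_v=Z_v=\{s_v,r_v\}$. Put $d_{uv}=d(X_u,Z_v)$. A set $S\subseteq L$ is \emph{feasible} if there are powers $P_v>0$ with
\begin{equation}\label{eq:sinr}
\frac{P_v}{\ell_v^\alpha}\ \ge\ \beta\Bigl(N+\sum_{u\in S\setminus\{v\}}\frac{P_u}{d_{uv}^\alpha}\Bigr)\qquad\text{for all }v\in S .
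\end{equation}
Here $\beta>0$ is the threshold and $N\ge0$ is the noise. We write $N_1=N+1$.

$\OPT$ is the least number of feasible sets that partition $L$. The \emph{best common rate} is the largest $\rho$ such that some random feasible set contains each link with probability at least $\rho$. We denote it by $1/\OPT^*$. Then $1\le\OPT^*\le\OPT\le n$, and we prove all our bounds against $\OPT^*$.

Following \cite{H}, the metric is \emph{fading} if there are constants $C$ and $0\le A<\alpha$ such that, for all $r>0$ and $t\ge1$, a ball of radius $tr$ contains at most $Ct^A$ points at mutual distance at least $r$. The space $\mathbb R^m$ is fading when $\alpha>m$. Hidden constants depend only on $\alpha,\beta,N,A,C$ and $m$.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\emph{Notation}&\emph{Meaning}&\emph{Section}\\ \hline
$\sigma_Q,\ x_Q$&Size and center of cell $Q$&\ref{sec:cells}\\
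$Q_v,\ \sigma_v,\ x_v$&Home cell of link $v$, with its size and center&\ref{sec:cells}\\
$\hX_u,\ \hZ_u$&Outline of link $u$&\ref{sec:power}\\
$w(Q,u),\ \phi(Q,u)$&Weight and influence of cell $Q$ on link $u$&\ref{sec:power}\\
$c_0,\ c_1,\ \delta$&Constants of the power rule&\ref{sec:power}\\
$E(Q),\ G_E$&Conflict list of $Q$, and the resulting graph&\ref{sec:lists}\\
$R,\ \epsilon,\ c_2$&Constants of the conflict lists&\ref{sec:lists}\\
$\lambda_u$&Price of link $u$&\ref{sec:prices}\\ \hline
\end{tabular}
\caption{Main notation}
\end{table}

We need only one fact about feasible sets. For distinct links define the symmetric quantity
\[
e(u,v)=\Bigl(\frac{\ell_u\ell_v}{d_{uv}d_{vu}}\Bigr)^\alpha ,
\]
and call $S$ \emph{$\eta$-sparse} if $\sum_{v\in S\setminus\{u\}}e(u,v)\le\eta$ for every $u\in S$.

\begin{lemma}\label{lem:sparse}
For every $\eta>0$, a feasible set can be split into $\lceil1/(\eta\beta^2)\rceil$ sets that are $\eta$-sparse.
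\end{lemma}

\begin{proof}
Take powers satisfying (\ref{eq:sinr}), and let $a_u(v)=(P_u/P_v)(\ell_v/d_{uv})^\alpha$. Then $e(u,v)=a_u(v)a_v(u)\le a_v(u)/\beta$, so $\sum_ve(u,v)\le1/\beta^2$ for each $u$. Among the partitions into the stated number of classes, choose one that minimizes the sum of $e$ over pairs in a common class. Each link then lies in a class to which its total $e$-value is least, and that total is at most $\eta$.
\end{proof}

\section{Approximations Using Conflict Lists}\label{sec:structure}

This section applies to both models and to any fading metric. We divide space into cells in Sec.~\ref{sec:cells}, and give a sufficient condition for feasibility in Sec.~\ref{sec:power}. We show in Sec.~\ref{sec:lists} that short conflict lists can enforce the condition, and find such lists in Sec.~\ref{sec:prices}.

\subsection{Cells in Fading Metrics}\label{sec:cells}

For each integer $h$, fix a partition of the space into \emph{cells} of \emph{level} $h$. Such a cell $Q$ has \emph{size} $\sigma_Q=2^h$, diameter at most $\sigma_Q$, and a center $x_Q\in Q$. Distinct centers of level $h$ must be $\Omega(2^h)$ apart. The Voronoi cells of a maximal $2^{h-1}$-separated set have these properties. Cells of different levels count as different cells.

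The \emph{size} of link $v$ is the power of two $\sigma_v$ with $\sigma_v\le\ell_v<2\sigma_v$. Its \emph{home} $Q_v$ is the cell of that size containing $s_v$, and $x_v$ is the center of $Q_v$. Both ends of $v$ are within $3\sigma_v$ of $x_v$. A cell is \emph{occupied} if it is the home of some link.

\begin{lemma}\label{lem:cells}
Let $x$ be a point, $\sigma$ a power of two, and $t\ge1$. Summing over cells of size at most $\sigma$,
\[
\sum_{Q:\ d(x_Q,x)\le t\sigma}\sigma_Q^\alpha=O(t^A\sigma^\alpha),
\qquad
\sum_{Q:\ d(x_Q,x)>t\sigma}\Bigl(\frac{\sigma_Q}{d(x_Q,x)}\Bigr)^\alpha=O(t^{A-\alpha}).
\]
\end{lemma}

\begin{proof}
The first sum includes $O((t2^i)^A)$ cells of size $\sigma2^{-i}$, which contribute $O(t^A\sigma^\alpha2^{i(A-\alpha)})$. In the second sum, by the first bound, the cells at distance between $t2^j\sigma$ and $t2^{j+1}\sigma$ contribute $O((t2^j)^{A-\alpha})$. Both series converge because $A<\alpha$.
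\end{proof}

\subsection{Assigning Powers from Inexact Data}\label{sec:power}

Our main protocol will know most links only roughly. An \emph{outline} of link $u$ is a pair of sets $\hX_u\supseteq X_u$ and $\hZ_u\supseteq Z_u$ whose points all lie within $3\sigma_u$ of $s_u$, and hence within $4\sigma_u$ of $x_u$. It is \emph{exact} if $\hX_u=X_u$ and $\hZ_u=Z_u$. Given outlines, define the \emph{weight} and the \emph{influence} of a cell $Q$ on a link $u$ by
\begin{align*}
w(Q,u)&=\Bigl(\frac{\sigma_Q\,\sigma_u}{d(x_Q,\hX_u)\,d(x_Q,\hZ_u)}\Bigr)^\alpha,\\
\phi(Q,u)&=\Bigl(\frac{\sigma_Q}{d(x_Q,\hX_u)}\Bigr)^\alpha+\Bigl(\frac{\sigma_Q}{d(x_Q,\hZ_u)}\Bigr)^\alpha+w(Q,u).
\end{align*}
Fix the constants
\[
c_0=2\cdot4^\alpha(\beta+1),\qquad c_1=6\cdot8^\alpha c_0,\qquad\delta=\frac1{4c_1^2}.
\]
They satisfy $\delta\le8^{-\alpha}$ and $1+2\cdot4^\alpha\le c_1$. A set $S$ of links is \emph{quiet} if
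\[
\sum_{v\in S\setminus\{u\}:\ \sigma_v\le\sigma_u}\phi(Q_v,u)\le\delta\qquad\text{for all }u\in S .
\]
In a quiet set, a link can choose its power from a rough estimate of the interference caused by larger links.

\begin{lemma}\label{lem:power}
Let $S$ be quiet. Suppose that the power of each $v\in S$ satisfies
\begin{equation}\label{eq:rule}
c_0\le\frac{P_v}{\sigma_v^\alpha(N_1+I_v)}\le c_1,
\qquad\text{where}\quad
I_v=\sum_{u\in S:\ \sigma_u>\sigma_v}\frac{P_u}{d(\hX_u,x_v)^\alpha}.
\end{equation}
Then $S$ is feasible with these powers.
\end{lemma}

\begin{proof}
Let $u,v\in S$ be distinct with $\sigma_v\le\sigma_u$, and let $Y$ be $\hX_u$ or $\hZ_u$. Quietness gives $d(x_v,Y)\ge8\sigma_v$. Every point in the outline of $v$ is therefore at distance at least $d(x_v,Y)/2$ from $Y$.

Now fix $v\in S$. For $u\ne v$, let $D_u=d(\hX_u,x_v)$ if $\sigma_u>\sigma_v$, and $D_u=d(x_u,\hZ_v)$ otherwise. By the previous paragraph,
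\begin{equation}\label{eq:half}
d_{uv}\ge d(\hX_u,\hZ_v)\ge D_u/2>0 .
\end{equation}
Let $U=\{u\in S\setminus\{v\}:\sigma_u\le\sigma_v\}$ and $J=\sum_{u\in U}P_u/D_u^\alpha$. Then $\sum_{u\ne v}P_u/D_u^\alpha=I_v+J$. Substituting the upper bound on $P_u$ from (\ref{eq:rule}) gives
\[
J\le c_1\delta N_1+c_1\sum_{y\in S}\gamma_yP_y,
\qquad\text{where}\quad
\gamma_y=\sum_{u\in U:\ \sigma_u<\sigma_y}\Bigl(\frac{\sigma_u}{d(\hX_y,x_u)\,d(x_u,\hZ_v)}\Bigr)^\alpha .
\]
For $y=v$ the terms of $\gamma_y$ equal $w(Q_u,v)/\sigma_v^\alpha$, so $\gamma_vP_v\le\delta c_1(N_1+I_v)$.

For $y\ne v$, the two distances in the denominator add up to at least $d(\hX_y,\hZ_v)\ge D_y/2$, so one of them is at least $D_y/4$. Using quietness at $y$ and at $v$,
\[
\gamma_y\le\Bigl(\frac4{D_y}\Bigr)^\alpha\sum_{u\in U:\ \sigma_u<\sigma_y}\bigl(\phi(Q_u,y)+\phi(Q_u,v)\bigr)\le\frac{2\cdot4^\alpha\delta}{D_y^\alpha}.
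\]
Altogether,
\[
J\le c_1\delta\,(1+c_1+2\cdot4^\alpha)(N_1+I_v+J)\le\tfrac12(N_1+I_v+J),
\]
and so $J\le N_1+I_v$. By (\ref{eq:half}), the noise and interference at $v$ total at most $N+2^\alpha(I_v+J)\le2^{\alpha+1}(N_1+I_v)$. The signal is $P_v/\ell_v^\alpha\ge2^{-\alpha}c_0(N_1+I_v)$, which is more than $\beta$ times this.
\end{proof}

Powers satisfying (\ref{eq:rule}) can be assigned in order of decreasing size. Every quiet set is thus feasible.

\subsection{Modelling Arbitrary Links as Sparse Graphs}\label{sec:lists}

Let $R\ge8$ be a constant, to be fixed in Lemma~\ref{lem:indep}. A cell $Q'$ \emph{covers} a cell $Q$ if $\sigma_{Q'}\ge\sigma_Q$ and $d(x_Q,x_{Q'})\le R\sigma_{Q'}$. A link covers $Q$ if its home does. A cell is covered by $O(R^A)$ cells of each level, and covering is symmetric within a level.

\begin{definition}
A system $E$ of \emph{conflict lists} assigns to each occupied cell $Q$ a set $E(Q)$ of links that cover $Q$. The \emph{load} of a link $u$ is the sum of $w(Q,u)$ over the occupied cells $Q$ that $u$ covers and for which $u\notin E(Q)$. In the graph $G_E$ on $L$, distinct links $u,v$ are adjacent if $u\in E(Q_v)$ or $v\in E(Q_u)$.
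\end{definition}

\begin{lemma}\label{lem:indep}
There are constants $R\ge8$ and $0<\epsilon<1/200$ for which the following holds, for any outlines. If all loads are at most $129\epsilon$, then every link $u$ satisfies
\begin{equation}\label{eq:unlisted}
\sum_{Q\text{ occupied}:\ \sigma_Q\le\sigma_u,\ u\notin E(Q)}\phi(Q,u)\le\delta ,
\end{equation}
and every independent set of $G_E$ is quiet.
\end{lemma}

\begin{proof}
Suppose that $\sigma_Q\le\sigma_u$ and $u$ does not cover $Q$. The distances from $x_Q$ to $\hX_u$ and $\hZ_u$ are then at least $d(x_Q,x_u)/2\ge\sigma_u$, so $\phi(Q,u)\le3(2\sigma_Q/d(x_Q,x_u))^\alpha$. By Lemma~\ref{lem:cells}, these cells contribute $O(R^{A-\alpha})$. Choose $R$ to make this at most $\delta/2$.

If $u$ covers $Q$, the two distances are at most $(R+4)\sigma_u$, so $\phi(Q,u)\le3(R+4)^\alpha w(Q,u)$. Choose $\epsilon$ so that $3(R+4)^\alpha\cdot129\epsilon\le\delta/2$. This proves (\ref{eq:unlisted}).

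Since $\phi(Q_u,u)\ge1$, it follows that $u\in E(Q_u)$. The links of an independent set $S$ therefore have distinct homes. For $u\in S$, the sum in the definition of quietness is then part of the sum (\ref{eq:unlisted}).
\end{proof}

From now on $R$ and $\epsilon$ are fixed. The next lemma shows that short lists suffice. The reason is that a cell needs to name only one link from each slot of a good schedule, the smallest that covers it. The other links of that slot tolerate this smallest link, and so they can tolerate everything beneath it.

\begin{lemma}\label{lem:exist}
There is a constant $c_2$ such that for every integer $k\ge c_2\OPT^*$:
\begin{enumerate}
\item[(a)] each cell is the home of at most $k$ links;
\item[(b)] for exact outlines, there are conflict lists of at most $2k$ links each, with all loads at most $4^{-\alpha}\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta<(2R+5)^{-2\alpha}$ be a positive constant, and let $S$ be $\eta$-sparse. Consider distinct $u,v\in S$ with $\sigma_v\le\sigma_u$, and put $p=d(x_v,X_u)$ and $q=d(x_v,Z_u)$. In both models,
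\[
|p-q|\le2\sigma_u,\qquad d_{uv}\le p+3\sigma_v,\qquad d_{vu}\le q+3\sigma_v .
\]
If $\min(p,q)\le2R\sigma_v$, then $d_{uv}d_{vu}\le(2R+5)^2\sigma_u\sigma_v$, which contradicts $e(u,v)\le\eta$. Hence $p,q>2R\sigma_v$. In particular, $u$ and $v$ have different homes.

For any cell $Q$ covered by $v$, we now have $d(x_Q,X_u)\ge p/2\ge d_{uv}/4$ and $d(x_Q,Z_u)\ge q/2\ge d_{vu}/4$. Thus $w(Q,u)\le16^\alpha(\sigma_Q/\sigma_v)^\alpha e(u,v)$, and Lemma~\ref{lem:cells} gives
\begin{equation}\label{eq:shadow}
\sum_{Q\text{ covered by }v}w(Q,u)=O(R^A)\cdot e(u,v).
\end{equation}

Say that $u\in S$ \emph{owns} $Q$ if it has the least size among the links of $S$ that cover $Q$, with ties broken by a fixed order. If $u$ covers $Q$ without owning it, then $Q$ is covered by some $v\in S\setminus\{u\}$ with $\sigma_v\le\sigma_u$. Summing (\ref{eq:shadow}) over these $v$, and fixing $\eta$ small enough, we get
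\begin{equation}\label{eq:own}
\sum_{Q\text{ covered but not owned by }u}w(Q,u)=O(R^A\eta)\le\tfrac12\,4^{-\alpha}\epsilon .
\end{equation}

Let $c_2=\lceil1/(\eta\beta^2)\rceil$. Draw a feasible set from a distribution attaining the best common rate, split it by Lemma~\ref{lem:sparse}, and let $S$ be a uniformly random part. Then $S$ is $\eta$-sparse and contains each link with probability at least $1/k$. It has at most one link from each home, which proves (a).

For (b), put $u$ in $E(Q)$ if $\Pr[u\text{ owns }Q\mid u\in S]\ge1/2$. Each listed link owns $Q$ with probability at least $1/(2k)$, and $Q$ has at most one owner, so $|E(Q)|\le2k$. If $u$ covers $Q$ and is not listed, then given $u\in S$, the cell $Q$ appears in (\ref{eq:own}) with probability more than $1/2$. Taking the conditional expectation of (\ref{eq:own}) bounds the load of $u$ by $4^{-\alpha}\epsilon$.
\end{proof}

\subsection{Approximation Via Prices}\label{sec:prices}

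The lists above were derived from an optimal solution. The following \emph{pricing procedure} finds comparable lists without one. It takes an integer $K$, starts with the price $\lambda_u=1$ for each link, and runs for $T\ge\max(1,8\lg n)$ rounds. A round has two steps.
\begin{enumerate}
\item Each occupied cell $Q$ forms a list of at most $2K$ links. It includes $K$ covering links with the largest values of $\lambda_uw(Q,u)$, or all covering links if there are fewer than $K$.
\item A link whose load under these lists exceeds $32\epsilon$ doubles its price. A link whose load is at most $16\epsilon$ keeps its price. Any other link may do either.
\end{enumerate}
The final list of $Q$ consists of the links that $Q$ listed in at least $T/2$ rounds.

\begin{lemma}\label{lem:prices}
The final lists have at most $4K$ links each. If some lists of at most $K$ links each have all loads at most $\epsilon$, then the final lists have all loads at most $128\epsilon$.
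\end{lemma}

\begin{proof}
A cell makes at most $2KT$ entries over all rounds, which gives the first claim.

Let $\Phi=\sum_u\lambda_u$. The sum $\sum_u\lambda_u\cdot\mathrm{load}(u)$ is the sum over occupied cells $Q$ of the values $\lambda_uw(Q,u)$ of their unlisted covering links. In each round, every cell makes its share at most what it is under the assumed lists. The sum is therefore at most $\epsilon\Phi$, so the links that double have total price at most $\Phi/16$. At the end,
\[
\Phi\le n(17/16)^T\le n2^{T/8}\le2^{T/4},
\]
and hence no link doubles more than $T/4$ times.

Suppose that $u$ covers $Q$ and is not in its final list. Then there are at least $T/4$ rounds in which $Q$ does not list $u$ and $u$ does not double. The load of $u$ is at most $32\epsilon$ in every round in which it does not double. Summing over those rounds shows that $T/4$ times its final load is at most $32\epsilon T$.
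\end{proof}

Before distributing this procedure, we record what it gives sequentially.

\begin{theorem}\label{thm:graph}
For unidirectional or bidirectional links in a fading metric, polynomially many arithmetic operations suffice to construct a graph on $L$ in which every independent set is feasible and every link has $O(\OPT^*)$ neighbors of equal or larger size. Greedy coloring in order of decreasing size gives a schedule of length $O(\OPT^*)$.
\end{theorem}

\begin{proof}
Form cells on the set of endpoints, for the sizes that occur, and use exact outlines. For $k=1,2,4,\dots$, run the procedure with $K=2k$. Stop when no home has more than $k$ links and all final loads are at most $128\epsilon$. By Lemmas~\ref{lem:exist} and~\ref{lem:prices}, this happens with $k=O(\OPT^*)$. Independent sets of $G_E$ are feasible by Lemmas~\ref{lem:indep} and~\ref{lem:power}. A neighbor of $v$ of equal or larger size either is in $E(Q_v)$, or has as its home one of the $O(1)$ cells of size $\sigma_v$ that $v$ covers. There are $O(k)$ such links.
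\end{proof}

\section{Approximations Using Positions}\label{sec:positions}

We now come to the main result. The nodes lie at distinct points of $\{0,\dots,2^b-1\}^m\subset\mathbb R^m$, where $\alpha>m$ and $n\le2^b$. They start simultaneously and know $b$ and the constants of the model. A node knows its position and, for each link that it sends on, the position of the receiver. In a slot it either listens, or transmits $O(b)$ bits at a power of its choice. A listener decodes a transmission whose SINR at its position is at least $\beta$. There is no carrier sensing, and local computation is free. Nodes that only receive need not take part.

The obstacle is bandwidth. A conflict list may hold $\Theta(\OPT)$ links, and the same number may share a home, while a node can receive only $b^{O(1)}$ bits in the time allowed. After setting up communication in Sec.~\ref{sec:comm}, we show in Sec.~\ref{sec:types} how to handle links in bulk. The protocol follows in Sec.~\ref{sec:protocol}.

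\subsection{Communication Between Cells}\label{sec:comm}

As cells of level $h$ we take the half-open grid cubes of side $2^h/m$, with their geometric centers. These cells are nested. We use the $O(b)$ levels from $-1$, where a cell contains at most one lattice point, up to $b+\lceil\lg m\rceil$, where one \emph{root} cell contains all nodes.

The \emph{range} of $Q$ is the closed ball of radius $(R+1)\sigma_Q$ around $x_Q$. It contains every cell that $Q$ covers. A cell is \emph{nonempty} if it contains a participating node.

\begin{lemma}\label{lem:comm}
In $O(b)$ slots, each nonempty cell can elect one of its nodes as leader. Each of the following operations can then be done deterministically in $b^{O(1)}$ slots, for all nonempty cells $Q$ together.
\begin{description}
\item[Broadcast.] The leader of $Q$ sends $b^{O(1)}$ bits to all nodes in the range of $Q$.
\item[Sum.] Each node in the range of $Q$ holds an integer vector of $b^{O(1)}$ bits intended for $Q$. The leader of $Q$ learns the sum.
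\item[Rank.] Each node inside $Q$ holds such a vector, and learns the sum of the vectors of the nodes of $Q$ that precede it in a fixed order.
\end{description}
\end{lemma}

\begin{proof}
We first show that in $O(1)$ slots, every leader of level $h$ can send a message to all nodes within distance $(R+3)2^h$. Classify the cubes of level $h$ by their grid indices modulo a constant $t$. In each of $t^m$ slots, the leaders of one class transmit with power $p2^{h\alpha}$. An intended listener receives a signal of at least $p(R+3)^{-\alpha}$. For large $t$, the other cubes of the class form rings around it, where ring $j\ge1$ has $O(j^{m-1})$ cubes at distance $\Omega(jt2^h)$. So the listener is not itself transmitting, and since $\alpha>m$ its interference is $O(pt^{-\alpha})$. Large enough constants $t$ and $p$ make the SINR exceed $\beta+1$.

At level $-1$, each node leads its own cell. Given the leaders of level $h$, one such step tells each node which children of its level-$(h+1)$ cell are nonempty. The leader of the first nonempty child leads the parent.

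We perform the operations for one level $h$ at a time, cutting long strings into messages. Broadcast is immediate. For Sum, note that a cell of level at most $h$ meets the ranges of $O(1)$ cells of level $h$. Going up from level $-1$, the leader of each cell obtains from its children the partial sums intended for those $O(1)$ cells. At level $h$ it sends each partial sum to the leader it is intended for, which is within distance $(R+3)2^h$. For Rank, use the depth-first order of the tree of cells. After the upward pass, go back down, giving each child the total of everything before it.
\end{proof}

Through the root, all nodes can also learn whether any node has detected a failure.

\subsection{Grouping Links into Types}\label{sec:types}

Let $k$ be an integer such that no home has more than $k$ links. We describe an endpoint precisely where endpoints are dense, and coarsely where they are scarce.

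Fix an occupied cell $Q$, and consider the endpoints of the links with home $Q$, counted with multiplicity. A cell of level at least $-1$ and size at most $\sigma_Q$ is \emph{heavy for $Q$} if it contains at least $k/b^2$ of these endpoints, or if it has size $\sigma_Q$ and contains at least one of them. The heavy cells form $O(1)$ trees whose roots have size $\sigma_Q$. Each lower level has at most $2b^2$ heavy cells, so there are $O(b^3)$ in all.

The \emph{anchor} of such an endpoint $p$ is the smallest heavy cell containing $p$. If that cell has level $-1$, it determines $p$, and we take the anchor to be $\{p\}$. The \emph{type} of a link consists of its home, the anchor of its sender, and the anchor of its receiver. We obtain the outline of $u$ by replacing each point of $X_u$ and $Z_u$ by its anchor. This is a valid outline, since anchors have diameter at most $\sigma_u$.

Links of one type have the same outline, weights and influences. A type has at most $k$ links, and a home has $O(b^6)$ types. A cell is covered by $O(b)$ homes, and hence by at most $\Gamma$ types, for a fixed integer $\Gamma=O(b^7)$.

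Blurring can raise a weight without bound. However, no cell sees this happen for many links.

\begin{lemma}\label{lem:blur}
There is an integer constant $c_3\ge2$ such that, if $k\ge c_2\OPT^*$, these outlines admit conflict lists of at most $c_3k$ links each, with all loads at most $\epsilon$.
\end{lemma}

\begin{proof}
Fix an occupied cell $Q$. Call a link $u$ covering $Q$ \emph{distorted} if it has an endpoint $p$ whose anchor is at distance less than $d(x_Q,p)/2$ from $x_Q$. If $u$ is not distorted, then $w(Q,u)$ is at most $4^\alpha$ times its value for the exact outline. So we may take the lists of Lemma~\ref{lem:exist} and add the distorted links to them. It remains to show that there are $O(k)$ of these.

For $p$ as above, the anchor is not $\{p\}$, so it is a cell of some level $g\ge0$. The triangle inequality gives $d(x_Q,p)<d(x_Q,p)/2+2^g$, that is, $d(x_Q,p)<2^{g+1}$. Thus $p$ lies in one of $O(1)$ cells of level $g-1$ around $x_Q$. By minimality of the anchor, the one containing $p$ is not heavy for $Q_u$, so it contains fewer than $k/b^2$ endpoints from that home. There are $O(b)$ choices of $Q_u$ and $O(b)$ choices of $g$. The number of distorted links is therefore $O(b^2\cdot k/b^2)=O(k)$.
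\end{proof}

\subsection{Unidirectional and Bidirectional Scheduling}\label{sec:protocol}

The protocol runs Stages 1 and 2 for $k=1,2,4,\dots$ until neither stage rejects $k$. It then runs Stages 3 and 4 once. Rejections are announced through the root.

\paragraph{Stage 1: Types.}
Each home counts its links by a Sum, and rejects $k$ if there are more than $k$. It then finds its heavy cells, one level at a time from the top. The leader broadcasts the candidates, and a Sum counts the endpoints in each. The first candidates are the $O(1)$ cells of its own level that could contain an endpoint. Later candidates are the children of the heavy cells just found. The senders can supply all these counts, because they know their receivers.

Once the heavy cells have been broadcast, each sender knows the types of its links. A Sum gives the leader the number $n_\tau$ of links of each type $\tau$, and a Rank numbers those links $0,\dots,n_\tau-1$. The leader broadcasts its types and their counts. Each occupied cell now knows all types that cover it.

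\paragraph{Stage 2: Lists.}
Run the pricing procedure with $K=c_3k$ and $T=8b$. All links of a type share one price, which their home broadcasts. A cell lists whole types, in order of decreasing $\lambda_uw(Q,u)$, until it has at least $K$ links or no type remains. It thus lists at most $K+k\le2K$ links.

Loads are estimated by a Sum. For each unlisted covering type, the leader of an occupied cell $Q$ contributes $\min(1,w(Q,u))$, rounded up to a multiple of $\epsilon2^{-b}$. At most $2^b$ cells are occupied, so the estimate of a load $\Lambda$ lies between $\min(1,\Lambda)$ and $\Lambda+\epsilon$. A type doubles its price when its estimate exceeds $32\epsilon$, which conforms to the procedure. At the end, the loads of the final lists are estimated in the same way, and $k$ is rejected if some estimate exceeds $129\epsilon$.

If $k$ is not rejected, all loads are at most $129\epsilon$. By Lemmas~\ref{lem:exist}(a), \ref{lem:blur} and~\ref{lem:prices}, no $k\ge c_2\OPT^*$ is rejected in either stage. Hence $O(b)$ values are tried, and the accepted one is $O(\OPT^*)$.

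\paragraph{Stage 3: Slots.}
Each occupied cell $Q$ adds to $E(Q)$ all covering types of size $\sigma_Q$, including its own. Loads do not increase, and still $|E(Q)|=O(k)$.

Let $B=\lceil k/\Gamma\rceil$. A \emph{color} stands for a block of $B$ consecutive slots, and type $\tau$ is to receive $\lceil n_\tau/B\rceil$ colors. Process the levels from the top. Split each level into $O(1)$ phases by residues of grid indices, so that distinct cells of one phase do not cover each other. In its phase, the leader of $Q$ gives its types disjoint sets of colors, using the smallest colors not yet held by a type in $E(Q)$. It then broadcasts them. Link number $j$ of a type uses position $j\bmod B$ in the block of the $(\lfloor j/B\rfloor+1)$-st color of that type.

\begin{lemma}\label{lem:colors}
Stage 3 uses $O(\Gamma)$ colors and $O(k)$ slots. For each color $c$, any set $S_c$ consisting of one link from each type that holds $c$ is quiet. Each slot of color $c$ is contained in such a set.
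\end{lemma}

\begin{proof}
The largest color chosen by $Q$ is at most the sum of $\lceil n_\tau/B\rceil$ over the types in $E(Q)$. If $k\le\Gamma$, then $B=1$ and the sum is $|E(Q)|=O(k)$. Otherwise the sum is at most $|E(Q)|/B+\Gamma=O(\Gamma)$, and $B\le2k/\Gamma$. Both counts follow.

Let $u$ and $v$ be of different types, with $u\in E(Q_v)$. If $\sigma_u>\sigma_v$, the type of $u$ was colored first, and $Q_v$ avoided its colors. If $\sigma_u=\sigma_v$, then also $v\in E(Q_u)$, and the two homes either coincide or belong to different phases. In every case the two types have no common color. Thus $S_c$ is independent in $G_E$, and it is quiet by Lemma~\ref{lem:indep}. The last claim holds because a slot has at most one link of each type.
\end{proof}

\paragraph{Stage 4: Powers.}
Each type gets one power for each of its colors. We describe this for one color $c$; all $O(\Gamma)$ colors are handled together. Fix a set $S_c$ as in Lemma~\ref{lem:colors}. The quantities in (\ref{eq:rule}) depend only on types, so the choice of $S_c$ does not matter.

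Process the levels from the top. Before each level, every cell $Q'$ computes by a Sum the total power $\mu(Q')$ already given to links of $S_c$ whose homes are contained in $Q'$. It broadcasts $\mu(Q')$, along with any powers already given to its own types. For $v\in S_c$ at the current level, the leader of $Q_v$ can then compute
\[
\tilde I_v=\sum_{\substack{u\in S_c:\ \sigma_u>\sigma_v\\u\text{ covers }Q_v}}\frac{P_u}{d(\hX_u,x_v)^\alpha}
+\sum_{Q'\text{ covers }Q_v}\Bigl(\frac4{R\sigma_{Q'}}\Bigr)^\alpha\mu(Q').
\]
It sets $P_v=\lceil c_0\sigma_v^\alpha(N_1+\tilde I_v)\rceil$ and broadcasts this value.

\begin{lemma}\label{lem:far}
These powers satisfy (\ref{eq:rule}) on $S_c$, and each has $O(b^2)$ bits.
\end{lemma}

\begin{proof}
Fix $u\in S_c$ with $\sigma_u>\sigma_v$, and put $D=d(\hX_u,x_v)$. We claim that the coefficient of $P_u$ in $\tilde I_v$ lies between $D^{-\alpha}$ and $(1+2\cdot8^\alpha)D^{-\alpha}$.

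If $Q'\supseteq Q_u$ covers $Q_v$, then $D\le d(s_u,x_v)\le2R\sigma_{Q'}$, so $Q'$ adds at most $(8/D)^\alpha$ to the coefficient. These cells have distinct sizes and $\alpha>1$, so together they add at most $2(8/D)^\alpha$. This gives the upper bound.

The lower bound is clear if $u$ covers $Q_v$. Otherwise let $Q'$ be the smallest cell that contains $Q_u$ and covers $Q_v$; the root is one such cell. The child $Q''$ of $Q'$ that contains $Q_u$ does not cover $Q_v$, so $d(x_v,x_{Q''})>R\sigma_{Q''}$. Since $\hX_u$ lies within $4\sigma_{Q''}$ of $x_{Q''}$, we get $D\ge(R-4)\sigma_{Q''}\ge R\sigma_{Q'}/4$. So $Q'$ adds at least $D^{-\alpha}$, and the claim follows.

Hence $I_v\le\tilde I_v\le3\cdot8^\alpha I_v$. Rounding up at most doubles $P_v$, which proves (\ref{eq:rule}).

Finally, quietness gives $D\ge\sigma_v$, so $\sigma_v^\alpha I_v$ is at most $n$ times the largest earlier power. Each of the $O(b)$ levels therefore adds $O(b)$ bits to the largest power.
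\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha>m$, and let $L$ consist of at most $2^b$ unidirectional or bidirectional links with $b$-bit coordinates in $\mathbb R^m$. In the model of this section, where senders know their own and their receivers' positions, a deterministic protocol gives every sender a slot and a power for each of its links in $b^{O(1)}$ slots. The resulting schedule is feasible and has length $O(\OPT^*)$. In particular, one packet can be delivered from sender to receiver on every link within $O(\OPT)+b^{O(1)}$ slots of the start.
\end{theorem}

\begin{proof}
The accepted $k$ is $O(\OPT^*)$, and the schedule has length $O(k)$ by Lemma~\ref{lem:colors}. Each slot is a subset of some $S_c$, which is feasible with the assigned powers by Lemmas~\ref{lem:colors}, \ref{lem:far} and~\ref{lem:power}. The protocol uses $b^{O(1)}$ operations of Lemma~\ref{lem:comm}. Their data are indexed by candidate cells, types or colors, and have $b^{O(1)}$ bits. These bounds are known in advance, so each operation can be given a fixed number of slots.
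\end{proof}

The theorem extends to requests that arrive over time at the participating nodes, each request being a link. Call the arrivals \emph{$(\rho,\theta)$-bounded} if, for every $t$, the requests arriving in any $t$ consecutive slots have $\OPT^*\le\rho t+\theta$. Arrivals that any schedule serves with delay at most $\theta$ are $(1,\theta)$-bounded.

\begin{corollary}\label{cor:dynamic}
In the model of this section, there is a constant $\rho>0$ and a deterministic protocol that, for every $\theta\le2^b$, serves all $(\rho,\theta)$-bounded arrivals with delay $O(\theta)+b^{O(1)}$.
\end{corollary}

\begin{proof}
Work in batches, the first of them empty. Each batch applies Theorem~\ref{thm:main} to the requests that arrived during the previous batch. It takes at most $\gamma\OPT^*+p$ slots, where $\gamma$ is a constant and $p=b^{O(1)}$. All nodes know when it ends, since they know the accepted $k$. With $\rho=1/(2\gamma)$, the durations satisfy $t_{i+1}\le t_i/2+\gamma\theta+p$, so they never exceed $2(\gamma\theta+p)$. A request waits for at most two batches. By Lemma~\ref{lem:exist}(a), a batch has $O(b2^{mb}(\theta+p))$ links, so the theorem applies once $b$ is replaced by a suitable constant multiple.
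\end{proof}

\section{Approximations Using Measurements}\label{sec:measure}

Prices can also be conveyed by the channel itself, as transmission powers. Cells and lists are then needed only in the analysis.

In this section the links are unidirectional and lie in an arbitrary fading metric. Each link is a single agent that controls both of its ends and has private random bits. In a slot, it may transmit from either end. At an end that is not transmitting, it may measure exactly the total power received from other links. It knows its length, the constants of the model, the number $n\ge2$, and the smallest and largest link sizes. All links start together.

For distinct links, put
\[
\psi(v,u)=\sigma_v^\alpha\bigl(d_{uv}^{-\alpha}+d_{vu}^{-\alpha}\bigr),
\]
and let $\delta'=\delta/(2\cdot4^\alpha)$. Time is divided into frames of $F$ slots. A group of links \emph{sounds} by transmitting in their chosen slots for two frames. In the first frame they transmit from their senders, and measurements are taken at receivers. In the second frame the roles are exchanged.

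Prices start at $1$. The links make $T=8\lceil\lg n\rceil$ passes, each with three steps.
\begin{enumerate}
\item \emph{Choose.} For each size $\sigma$ in decreasing order, the links $u$ of size greater than $\sigma$ sound with power $\lambda_u$. Each link $v$ of size $\sigma$ thereby learns the \emph{cost} of every slot, which is the sum of $\lambda_u\psi(v,u)$ over the larger links $u$ in that slot. It chooses uniformly at random among the $F/2$ cheapest slots.
\item \emph{Check.} For each size $\sigma$, the links $v$ of size at most $\sigma$ sound with power $\sigma_v^\alpha$. Each link $u$ of size $\sigma$ learns $M_u$, the sum of $\psi(v,u)$ over the other links $v$ in its slot with $\sigma_v\le\sigma_u$. When all sizes are done, each link with $M_u>\delta'$ withdraws from this pass and doubles its price.
\item \emph{Set powers.} For each size $\sigma$ in decreasing order, the remaining links of size greater than $\sigma$ transmit from their senders, in their slots and with their powers. Each remaining link $v$ of size $\sigma$ measures the interference $I'_v$ at $r_v$ in its slot, and sets $P_v=2^\alpha c_0\sigma_v^\alpha(N_1+I'_v)$.
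\end{enumerate}
A pass takes $O(F\log2\Delta)$ slots and produces one frame of slots and powers. The $T$ frames form the period of the schedule.

\begin{lemma}\label{lem:safe}
In every pass, the links that remain in a slot are feasible with their powers.
\end{lemma}

\begin{proof}
Use exact outlines. Let $u$ and $v$ remain in the same slot, with $\sigma_v\le\sigma_u$. Since $\psi(v,u)\le8^{-\alpha}$, both $d_{uv}$ and $d_{vu}$ are at least $8\sigma_v$. They are therefore within a factor of $2$ of $d(x_v,s_u)$ and $d(x_v,r_u)$, respectively. So the first two terms of $\phi(Q_v,u)$ add up to at most $2^\alpha\psi(v,u)$. One of $d(x_v,s_u)$ and $d(x_v,r_u)$ is at least $\sigma_u/2$, so the third term is at most $4^\alpha\psi(v,u)$. As $M_u\le\delta'$, the slot is quiet. Also, $I'_v$ is within a factor of $2^\alpha$ of $I_v$, so (\ref{eq:rule}) holds. Lemma~\ref{lem:power} applies.
\end{proof}

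\begin{lemma}\label{lem:withdraw}
There is a constant $c_4$ such that the following holds when $F\ge c_4\OPT^*$. If a pass starts with total price $\Phi$, the links that withdraw have expected total price at most $\Phi/16$, counted before doubling.
\end{lemma}

\begin{proof}
Let $k=\lceil c_2\OPT^*\rceil$, and take the lists $E$ of Lemma~\ref{lem:exist}. We may assume $F\ge8k$. If $\sigma_v\le\sigma_u$ and $u\notin E(Q_v)$, then (\ref{eq:unlisted}) puts $x_v$ at distance at least $8\sigma_v$ from both ends of $u$, and so $\psi(v,u)\le2^\alpha\phi(Q_v,u)$. A home has at most $k$ links, so for each $u$,
\begin{equation}\label{eq:psi}
\sum_{v\ne u:\ \sigma_v\le\sigma_u,\ u\notin E(Q_v)}\psi(v,u)\le2^\alpha\delta k\le k .
\end{equation}
Write $M_u=M_u^<+M_u^=$, separating the smaller links from those of equal size.

For a link $v$, let $W_v$ be the sum of $\lambda_u\psi(v,u)$ over all larger links $u\notin E(Q_v)$. When $v$ chooses, at most $2k\le F/4$ slots hold a link of $E(Q_v)$. The other slots have total cost at most $W_v$, so at most $F/4$ of them cost more than $4W_v/F$. The slot that $v$ picks therefore costs at most $4W_v/F$. Adding up the costs of the chosen slots and using (\ref{eq:psi}),
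\[
\sum_u\lambda_uM_u^<\le\frac4F\sum_vW_v\le\frac{4k}F\,\Phi .
\]
Thus the links with $M_u^<>\delta'/2$ have total price at most $8k\Phi/(\delta'F)$.

Now fix $u$, and condition on its choice and on those of all larger links. Any other link $v$ of size $\sigma_u$ picks the slot of $u$ with probability at most $2/F$. Only $O(k)$ such links have $u\in E(Q_v)$, since $u$ covers $O(1)$ cells of its own level. The probability that one of them joins $u$ is $O(k/F)$. By (\ref{eq:psi}), the others contribute at most $2k/F$ to $M_u^=$ in expectation. Markov's inequality gives $\Pr[M_u^=>\delta'/2]=O(k/F)$.

The expected total price of the withdrawing links is thus $O(k/F)\,\Phi$, and a large enough $c_4$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:measure}
Let $L$ be a collection of unidirectional links in a fading metric. In the measurement model of this section, with probability at least $1-n^{-2}$, the links find within $O(\OPT^*\log n\log2\Delta)$ slots a feasible periodic schedule in which each of them transmits in an $\Omega(1/\OPT^*)$ fraction of the slots.
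\end{theorem}

\begin{proof}
Run the $T$ passes for $F=4,8,16,\dots$, resetting the prices each time. After each run there is one more slot, in which the links that withdrew at least $T/2$ times transmit and the others listen. Every link thus learns whether such a link exists, and the protocol stops if none does. Each link then has at least $T/2$ slots in a period of length $FT$. All slots are feasible by Lemma~\ref{lem:safe}.

Consider the first $F\ge c_4\OPT^*$. By Lemma~\ref{lem:withdraw}, the expected total price after $T$ passes is at most $n(17/16)^T\le n2^{T/8}$. A link that withdraws $T/2$ times has price at least $2^{T/2}$. By Markov's inequality, the probability that there is such a link is at most $n2^{-3T/8}\le n^{-2}$. Otherwise the protocol stops with $F=O(\OPT^*)$. The lengths of the runs grow geometrically, so the total time is $O(FT\log2\Delta)$.
\end{proof}

\section{Conclusions}

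When the path-loss exponent exceeds the dimension, senders that know their own and their receivers' positions can match a central planner up to a constant factor and a polylogarithmic set-up time. The constants and the degree of that polynomial are large, and we have not tried to reduce them. The measurement protocol is much simpler, but it guarantees rates rather than a single short frame, and its set-up time grows with $\OPT^*$. We leave open whether measurements alone suffice to deliver all packets in $O(\OPT)$ slots plus a polylogarithmic term, and what can be achieved under a power limit.

\begin{thebibliography}{99}

\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8:121--164, 2012.

\bibitem{BH} J.~Barnes and P.~Hut. A hierarchical $O(N\log N)$ force-calculation algorithm. \emph{Nature}, 324:446--449, 1986.

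\bibitem{CP} P.~Chaporkar and A.~Proutiere. Optimal distributed scheduling in wireless networks under the SINR interference model. arXiv:1305.0384, 2013.

\bibitem{FKRV} A.~Fangh\"anel, T.~Kesselheim, H.~R\"acke, and B.~V\"ocking. Oblivious interference scheduling. In \emph{PODC}, 2009.

\bibitem{FKV} A.~Fangh\"anel, T.~Kesselheim, and B.~V\"ocking. Improved algorithms for latency minimization in wireless networks. In \emph{ICALP}, 2009.

\bibitem{FM} G.~J. Foschini and Z.~Miljanic. A simple distributed autonomous power control algorithm and its convergence. \emph{IEEE Trans. Vehicular Technology}, 42(4):641--646, 1993.

\bibitem{GOW} O.~Goussevskaia, Y.~A. Oswald, and R.~Wattenhofer. Complexity in geometric SINR. In \emph{MobiHoc}, 2007.

\bibitem{H} M.~M. Halld\'orsson. Wireless scheduling with power control. arXiv:1010.3427, 2010. Preliminary version in \emph{ESA}, 2009.

\bibitem{HHMW} M.~M. Halld\'orsson, S.~Holzer, P.~Mitra, and R.~Wattenhofer. The power of non-uniform wireless power. In \emph{SODA}, 2013. arXiv:1210.3371.

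\bibitem{HMdist} M.~M. Halld\'orsson and P.~Mitra. Nearly optimal bounds for distributed wireless scheduling in the SINR model. In \emph{ICALP}, 2011. arXiv:1104.5200.

\bibitem{HM} M.~M. Halld\'orsson and P.~Mitra. Wireless capacity with oblivious power in general metrics. In \emph{SODA}, 2011. arXiv:1010.4249.

\bibitem{HMconn} M.~M. Halld\'orsson and P.~Mitra. Distributed connectivity of wireless networks. In \emph{PODC}, 2012. arXiv:1205.5164.

\bibitem{HT} M.~M. Halld\'orsson and T.~Tonoyan. How well can graphs represent wireless interference? In \emph{STOC}, 2015. arXiv:1411.1263.

\bibitem{HTlocal} M.~M. Halld\'orsson and T.~Tonoyan. The price of local power control in wireless scheduling. In \emph{FSTTCS}, 2015. arXiv:1502.05279.

\bibitem{HBH} J.~Huang, R.~A. Berry, and M.~L. Honig. Distributed interference compensation for wireless networks. \emph{IEEE J. Selected Areas in Communications}, 24(5):1074--1084, 2006.

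\bibitem{K11} T.~Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. In \emph{SODA}, 2011. arXiv:1007.1611.

\bibitem{K12} T.~Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. In \emph{ESA}, 2012. arXiv:1205.1331.

\bibitem{Kdyn} T.~Kesselheim. Dynamic packet scheduling in wireless networks. In \emph{PODC}, 2012. arXiv:1203.1226.

\bibitem{KV} T.~Kesselheim and B.~V\"ocking. Distributed contention resolution in wireless networks. In \emph{DISC}, 2010.

\bibitem{L} L.~Lov\'asz. On decomposition of graphs. \emph{Studia Sci. Math. Hungar.}, 1:237--238, 1966.

\bibitem{MW} T.~Moscibroda and R.~Wattenhofer. The complexity of connectivity in wireless networks. In \emph{INFOCOM}, 2006.

\end{thebibliography}

\end{document}
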